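# Learning to Control Queueing Networks with Infinite-Variance Arrivals: Minimax Regret and a Golden-Ratio Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of learning to control a queueing network whose arrivals have tail index $\alpha\in(1,2)$. Such arrivals make the average cost of every policy infinite. Regret is measured along one trajectory of known length $T$, against the optimal policy for the true input law. We assume a known network structure and observed i.i.d. inputs that are independent across streams. Costs are monotone, Lipschitz and of linear growth, and the network can be stabilized and emptied. Under these conditions, planning with a trimmed empirical law has expected regret $O(T^{2-\alpha+1/\alpha}\log^4T)$. The algorithm knows neither $\alpha$ nor a stabilizing policy. A two-queue network gives the lower bound $\Omega(T^{2-\alpha+1/\alpha})$, even when the arrival rates are known. Sublinear regret is therefore achievable throughout this class if and only if $\alpha$ exceeds the golden ratio $(1+\sqrt5)/2$. At or below this threshold, every algorithm has at least linear regret on some fixed input law, at infinitely many horizons.

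## 1 Introduction

Workloads in computing and communication systems often arrive in bursts whose sizes follow a power law. A burst does more than corrupt one observation. It leaves a backlog that takes a long time to clear, so a burst of size $L$ costs order $L^2$. When the burst size has infinite variance, even a stable queue has infinite average holding cost (Kiefer & Wolfowitz, 1956).

Anonymous (2026) studies reinforcement learning (RL) under such dynamics, with a queue as the motivating example. That work proves sublinear regret over episodes of a fixed length $H$, assuming that the learner's own trajectory satisfies a drift condition. Its benchmark restarts from the learner's state every $H$ steps, so backlog carried into later episodes is not charged to the learner. This leaves open whether a learner can stabilize the system by itself and approach the total cost of the optimal controller.

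We answer this question for queueing networks with a known structure and observed, independent inputs. The optimal cost grows like $T^{3-\alpha}$, and a constant fraction of it comes from bursts that are unlikely to appear in the data. Nevertheless, the excess cost per step can tend to zero. Whether it can is decided by the sign of $\alpha^2-\alpha-1$.

Under the assumptions of Section 3, we make three contributions.

- We give an algorithm with regret $\widetilde O(T^{2-\alpha+1/\alpha})$ for every $\alpha\in(1,2]$. It needs no tail parameters, no stabilizing policy and no drift assumption on its own trajectory.
- For $\alpha\in(1,2)$, we prove a lower bound with the same exponent in a two-queue network with linear costs and known arrival rates. For each algorithm, it also holds for one fixed law along a sequence of horizons.
- We show that exogenous arrivals are essential. If actions can change the arrival tail, regret is $\Omega(T^{3-\alpha})$ already for one queue.

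## 2 Related work

Regret under heavy-tailed rewards has been studied in bandits and RL (Bubeck et al., 2013; Zhuang & Sui, 2021; Huang et al., 2023). There, a large observation has no lasting effect on the state. For unbounded state spaces, Shah et al. (2020) study stability, and Liu et al. (2022) learn with the help of a known stabilizing policy. Adler & Subramanian (2023) obtain $\widetilde O(\sqrt T)$ Bayesian regret under bounded upward jumps and geometric ergodicity. Lu & Chen (2026) characterize sample complexity with a simulator, bounded rewards and geometric drift. These performance guarantees concern finite average costs. Work on scheduling with heavy-tailed traffic, such as Markakis et al. (2014), studies delay stability rather than regret.

The closest work is Anonymous (2026). Its one-dimensional model allows general transition kernels, whereas ours is multidimensional and has queueing structure. Our regret corresponds to its definition with a single episode of length $H=T$, a regime that its fixed-horizon theorem does not cover.

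Several of our tools come from earlier work. Planning with an empirical law of exogenous inputs is standard (Sinclair et al., 2023), and Wan et al. (2024) give its minimax analysis for finite episodic problems. Trimming is a classical robust method (see Lugosi & Mendelson, 2021). Comparing adaptive Bellman targets with fixed optimal ones follows Azar et al. (2017) and Anonymous (2026). The use of fluid costs as Lyapunov functions follows Meyn (2008). Our lower bound uses the safety-stock trade-off of parallel-server systems (Bell & Williams, 2001), and is related in spirit to the failure of the bootstrap under infinite variance (Athreya, 1987).

## 3 Problem formulation

There are $d$ queues, with state $x_t\in\mathbb Z_+^d$ and $x_0=0$. Write $|\cdot|$ for the $\ell_1$ norm. At each step $t=0,\dots,T-1$, the learner chooses $a_t$ from a finite set $\mathcal A$. It then observes a server state $\sigma_t$ in a finite set $\Sigma$ and arrivals $w_t\in\mathbb Z_+^d$. The next state is

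$$x_{t+1}=[x_t+w_t-s(a_t,\sigma_t)]^+, \tag{1}$$

where $s:\mathcal A\times\Sigma\to\mathbb Z^d$. The step costs $g(x_t)+f(a_t)$. Here $f\ge0$, and $g$ is Lipschitz and coordinatewise nondecreasing, with $g(x)\ge|x|$. The learner knows $s$, $f$, $g$ and $T\ge3$.

We assume that the network is *drainable*: from every state, some finite nonempty sequence of pairs $(a,\sigma)$ leads to $0$ when there are no arrivals.

The inputs $(\sigma_t,w_t)$ are i.i.d. with an unknown product law $\nu=\nu_0\otimes\nu_1\otimes\dots\otimes\nu_d$, where $\nu_0$ is the law of $\sigma_t$. For $\alpha\in(1,2]$, $M\ge1$ and $\kappa>0$, let $\mathcal N(\alpha,M,\kappa)$ be the set of such laws satisfying the following conditions.

- **(A1) Tails.** $\nu_i[k,\infty)\le Mk^{-\alpha}$ for all $i\ge1$ and $k\ge1$.
- **(A2) Spare capacity.** Some distribution $p$ on $\mathcal A$ satisfies $\sum_ap(a)\,\mathbb E s_i(a,\sigma)\ge\mathbb Ew_i+\kappa$ for all $i$.
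- **(A3) Nondegeneracy.** $\nu_i(0)\ge\kappa$ for all $i\ge1$, and $\nu_0(\sigma)\ge\kappa$ for all $\sigma$.

The learner is not given $\alpha$, $M$, $\kappa$ or $p$. Individual actions may be destabilizing.

Let $P_a$ be the transition operator of (1). With $V_T=0$, define

$$Q_t(x,a)=g(x)+f(a)+P_aV_{t+1}(x),\qquad V_t(x)=\min_aQ_t(x,a).$$

Write $A_t(x,a)=Q_t(x,a)-V_t(x)\ge0$ for the action gap and $h_t(x)=V_t(x)-V_t(0)$ for the relative value. The regret of a nonanticipating, possibly randomized policy is

$$\mathrm{Regret}(T):=\mathbb E\sum_{t<T}\big(g(x_t)+f(a_t)\big)-V_0(0)=\mathbb E\sum_{t<T}A_t(x_t,a_t). \tag{2}$$

Positive constants $C$ and $c$ may change from line to line. They depend only on the network, the costs, $\alpha$, $M$ and $\kappa$. We use

$$\rho=2-\alpha+\tfrac1\alpha,\quad u=T^{2-\alpha}\log T,\quad b=\lceil u\log T\rceil,\quad m=\lceil\log^2T\rceil,\quad \epsilon_n=\big(\tfrac mn\big)^{1-1/\alpha}\log T.$$

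By (A1),

$$\mathbb E\big[w_i\min\{T,w_i\}\big]\le 2M\sum_{k\ge1}\min\{k,T\}k^{-\alpha}\le Cu. \tag{3}$$

**Relevant examples.** Taking $d=1$ and $s(a)=a$ gives the service-control queue of Anonymous (2026), reflected at zero. The case $s\ge0$ covers parallel servers, switches and wireless links with observed channel states. In that case drainability follows from (A2). Negative entries of $s$ describe actions that add work to other queues.

## 4 Challenges under infinite average cost

Suppose that $\alpha<2$ and that some stream also satisfies $\nu_i[k,\infty)\ge c_1k^{-\alpha}$. A burst larger than $CT$ occurs in the first half of the horizon with probability of order $T^{1-\alpha}$. It costs order $T^2$ under every policy, so $V_0(0)=\Omega(T^{3-\alpha})$. With probability tending to one, the learner never sees such a burst. We therefore cannot obtain our rate by bounding regret by the error of a value estimate.

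We show instead that the cost of unseen bursts is nearly the same for all actions, and can be subtracted from the Bellman error. This uses the fact that actions do not affect arrivals. Without that property, sublinear regret is impossible for every $\alpha<2$.

**Proposition 1 (Action-Dependent Tails).** *Let $\alpha\in(1,2)$. Consider the queue $x_{t+1}=[x_t+w_t-2]^+$ with cost $x_t$ and two actions, where the action selects the law of $w_t$. For all large $T$ there are two instances such that every policy has regret at least $cT^{3-\alpha}$ on one of them. In both instances, each arrival law has mean at most $3/2$ and satisfies (A1) with $M$ independent of $T$.*

The proof is in Appendix H.

## 5 Trimmed estimation of the input law

### 5.1 The estimator

Given the first $n$ inputs, let $\hat\nu_0$ be the empirical law of the server states. For each stream $i$, replace its $m$ largest observations by zero, or all of them if $n\le m$. Let $\hat\nu_i$ be the empirical law of the result, and set $\hat\nu=\hat\nu_0\otimes\dots\otimes\hat\nu_d$.

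### 5.2 Error bounds

We write $\nu G$ for the expectation of $G$ under $\nu$. Define

$$\mathsf W=\|\hat\nu_0-\nu_0\|_1+\sum_{i=1}^d\sum_{k\ge1}\big|\hat\nu_i[k,\infty)-\nu_i[k,\infty)\big|.$$

Summation by parts gives

$$|(\hat\nu_i-\nu_i)G|\le\mathsf W\,\sup_{k\ge1}|G(k)-G(k-1)|. \tag{4}$$

Let $\mathcal T$ be the class of functions $G:\mathbb Z_+\to[-b^2,b^2]$ that vanish on $[0,b]$ and satisfy $|G(k)-G(k-1)|\le k$. Put

$$Z_n=\sum_{i=1}^d\sup_{G\in\mathcal T}|(\hat\nu_i-\nu_i)G|.$$

**Lemma 1 (Estimation Error).** *Let $\nu\in\mathcal N(\alpha,M,\kappa)$, $n\le T$ and $\epsilon_n\le\epsilon_*$, where $\epsilon_*<1$ is a sufficiently small constant. Fix functions $\Gamma_1,\dots,\Gamma_K$ with $|\Gamma_j(\sigma,w)|\le1+|w|$. There is an event $\mathcal G_n$, determined by the first $n$ inputs and of probability at least $1-C(T+K)e^{-m}$, such that:*

*(a) On $\mathcal G_n$, $\mathsf W\le C\epsilon_n$ and $\hat\nu\in\mathcal N(\alpha,C,\kappa/2)$.*

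*(b) On $\mathcal G_n$, $|(\hat\nu-\nu)\Gamma_j|\le C\epsilon_n$ for every $j$.*

*(c) $\mathbb E[Z_n\mathbf 1_{\mathcal G_n}]\le C(b\epsilon_n+b^2m/n)$.*

*Proof sketch.* Trimming is close to truncation at a level of order $(n/m)^{1/\alpha}$, after which Bernstein's inequality applies. Part (c) uses a partition into intervals of equal length in the variable $k^2$. Appendix A gives the proof.

## 6 Trimmed plug-in algorithm

**Algorithm 1.**

1. At $t=0$, take any action.
2. At each time $n=1,2,4,\dots$ below $T$, form $\hat\nu$ from the first $n$ inputs.
3. Let $\hat P_a,\hat Q_t,\hat V_t,\hat A_t,\hat h_t$ be the objects of Section 3 for the law $\hat\nu$, with the same terminal time $T$.
4. For $n\le t<\min\{2n,T\}$, choose $a_t\in\arg\min_a\hat Q_t(x_t,a)$.

There is no exploration bonus. Since $\hat\nu$ has finite support, each action is computed by a finite dynamic program. Its size can be exponential in $d$.

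## 7 Regret analysis

### 7.1 Final regret bounds

**Theorem 1 (Upper Bound).** *Consider a drainable network with costs as in Section 3. For every $\alpha\in(1,2]$ and $\nu\in\mathcal N(\alpha,M,\kappa)$, Algorithm 1 satisfies*

$$\mathrm{Regret}(T)\le C\,T^{2-\alpha+1/\alpha}\log^4T,\qquad \frac1T\sum_{t<T}\mathbb E|x_t|\le C\,T^{2-\alpha}\log T.$$

The case $\alpha=2$ covers arrivals of finite variance and gives regret $\widetilde O(\sqrt T)$.

For the lower bound, take two queues with state $(q,y)$. Each has its own unit-rate server. A third server helps queue 1 when $a=0$ and queue 2 when $a=1$:

$$\mathcal A=\{0,1\},\qquad|\Sigma|=1,\qquad s(a)=(2-a,\,1+a),\qquad g(q,y)=q+2y,\qquad f=0. \tag{5}$$

**Theorem 2 (Lower Bound).** *Fix $\alpha\in(1,2)$. There are constants $c,c_1,M>0$, depending only on $\alpha$, for which the following holds in network (5). Let $\mathcal N^\circ$ consist of the laws in $\mathcal N(\alpha,M,1/4)$ whose two streams have mean $1$ and satisfy $\nu_i[k,\infty)\ge c_1k^{-\alpha}$ for all $k\ge1$.*

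*(a) For all large $T$, every policy has $\mathrm{Regret}(T)\ge cT^{2-\alpha+1/\alpha}$ for some $\nu\in\mathcal N^\circ$.*

*(b) For every sequence of policies, one for each horizon, there is a single $\nu\in\mathcal N^\circ$ for which this inequality holds at infinitely many $T$.*

Since $\rho<1$ is equivalent to $\alpha^2-\alpha-1>0$, the two theorems give a sharp threshold.

**Corollary 1 (Golden-Ratio Threshold).** *Fix $\alpha\in(1,2]$. An algorithm with $\mathrm{Regret}(T)=o(T)$ for every network of Section 3 and every law satisfying (A1)–(A3) exists if and only if $\alpha>(1+\sqrt5)/2$.*

The rest of this section develops Theorem 1. Section 8 treats Theorem 2.

### 7.2 Centered Bellman error

The first step bounds the marginal cost of one unit of work.

**Lemma 2 (Value Regularity).** *For every $\nu\in\mathcal N(\alpha,M,\kappa)$, we have $h_t\ge0$ and*

$$|V_t(x)-V_t(y)|\le C|x-y|\min\{T,\,|x|+|y|+u\}, \tag{6}$$

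$$0\le V_t(0)-V_{t+1}(0)\le Cu,\qquad A_t(x,a)\le C\min\{T,\,|x|+u\}. \tag{7}$$

*Proof sketch.* A randomized policy obtained from (A2) removes one extra unit in constant expected time. Bursts during that time add expected cost $O(u)$. See Appendix B.

By Lemma 1(a), these bounds also hold for $\hat V$ on $\mathcal G_n$. In Lemmas 3–5, fix $n\le T$ with $\epsilon:=\epsilon_n\le\epsilon_*$. Define

$$r_t=(\hat\nu-\nu)\big[V_{t+1}(w)\big],\qquad e_t(x,a)=(\hat P_a-P_a)V_{t+1}(x)-r_t.$$

The term $r_t$ contains the cost of unseen bursts. It can be large, but it depends on neither the state nor the action.

**Lemma 3 (Centered Error Bound).** *The functions in Lemma 1 can be chosen so that $\mathbb P(\mathcal G_n^c)\le CT^{-2}$ and, on $\mathcal G_n$,*

$$|r_t|\le Cu,\qquad|e_t(x,a)|\le C\epsilon(|x|+u)\qquad\text{for all }t,x,a.$$

*Proof sketch.* After centering, the target is a mixed difference of $V_{t+1}$. It is bounded by $C(|x|+u)(1+|w|)$, so the quadratic growth in the burst size cancels. See Appendix C.

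### 7.3 Propagated value error

Define the centered value error

$$D_t(x)=\hat V_t(x)-V_t(x)-\sum_{j=t}^{T-1}r_j.$$

Subtracting the definitions of $\hat Q_t$ and $Q_t$ gives

$$D_t(x)+\hat A_t(x,a)-A_t(x,a)=\hat P_aD_{t+1}(x)+e_t(x,a). \tag{8}$$

**Lemma 4 (Value Error Bound).** *On $\mathcal G_n$, for all $x$ and $0\le t,t'\le T$,*

$$|D_t(x)-D_{t'}(0)|\le C\big[b^2+\epsilon\,h_t(x)+\epsilon\,u|t-t'|\big].$$

*Proof sketch.* Iterate (8) under each of the two optimal policies until the state is $O(u)$. The expected overshoot in time shrinks the modulus of continuity of $t\mapsto D_t(0)$ by a factor of three, and this step can be repeated. No mixing assumption is needed. See Appendix D.

### 7.4 Adaptive Bellman error

The function $D_{t+1}$ depends on the data, so Lemma 1(b) does not apply to it.

**Lemma 5 (Adaptive Error Bound).** *On $\mathcal G_n$, for all $t,x,a$,*

$$|(\hat P_a-P_a)D_{t+1}(x)|\le C\big[\epsilon(|x|+b)+Z_n\big].$$

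*Proof sketch.* As a function of one arrival stream, the target splits into three parts. One is Lipschitz, one is a multiple of a function in $\mathcal T$, and the last already carries a factor $\epsilon$ by Lemma 4. See Appendix E.

### 7.5 Combining the bounds

Let $R_t=\mathbb E\sum_{j<t}A_j(x_j,a_j)$. Telescoping gives

$$R_t=\mathbb E\sum_{j<t}\big(g(x_j)+f(a_j)\big)+\mathbb EV_t(x_t)-V_0(0).$$

With (7) and $g(x)\ge|x|$, this yields

$$\mathbb E\sum_{j<t}|x_j|+\mathbb E\,h_t(x_t)\le Cut+R_T. \tag{9}$$

Regret thus controls the backlog, while Lemmas 3–5 bound regret in terms of a small multiple of the backlog. For $n'=\min\{2n,T\}$ and $\epsilon_n\le\epsilon_*$, they combine to give

$$R_{n'}-R_n\le C\big[\epsilon_nR_T+nb\,\epsilon_n+b^2m\big]. \tag{10}$$

Summing over $n$ and absorbing the terms in $R_T$ proves both claims of Theorem 1. Appendix F gives the details.

## 8 Lower-bound construction

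We describe each arrival stream by the law of $\xi=w-1$. Let $\delta_j$ be the unit mass at $j$. For $j\ge1$, put

$$B_j=\tfrac1j\delta_j+\delta_{-1}-\big(1+\tfrac1j\big)\delta_0,\qquad \mu^\circ=\tfrac14\delta_{-1}+\tfrac12\delta_0+\tfrac14\delta_1+\gamma\sum_{j\ge1}j^{-\alpha}B_j.$$

Each $B_j$ has total mass zero and mean zero. Call $\mu=\mu^\circ+\sum_j\beta_jB_j$ *admissible* if the $\beta_j$ are nonnegative, only finitely many are nonzero, and $\gamma\sum_jj^{-\alpha}+\sum_j\beta_j<1/8$. An admissible $\mu$ is a mean-zero probability law with $\mu(-1),\mu(0)\ge1/4$.

Set

$$J=\lceil T^{1/\alpha}\rceil,\qquad\beta=256J/T,\qquad j_1=\lceil\eta J\rceil,\qquad j_0=\lceil J/\eta\rceil.$$

The constants $\gamma,\eta\in(0,1/2)$ are small, depend only on $\alpha$, and are fixed in Appendix G. Stream 1 has law $\mu^\circ$. Stream 2 has one of the two laws

$$\mu^1=\mu+2\beta B_{j_1},\qquad\mu^0=\mu+\beta B_{j_1}+\beta B_{j_0}. \tag{11}$$

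**Lemma 6 (Two-Point Bound).** *There is $c>0$, depending only on $\alpha$, with the following property. For every admissible $\mu$ and all $T\ge T_0(\mu)$, both laws in (11) are admissible, and every policy has regret at least $cT^\rho$ under one of them.*

*Proof sketch.* With probability of order $T^{1-\alpha}$, a burst keeps queue 1 busy until time $T$. Suppose queue 2 then receives about $J$ jobs. Under $\mu^1$ they persist unless the shared server removes them. Under $\mu^0$ they usually drain without help, because part of the mean is carried by rarer and larger bursts. The two laws cannot be reliably distinguished from $T$ samples, and the wrong response costs order $TJ$. Finally, $T^{1-\alpha}\cdot TJ\asymp T^\rho$. Appendix G proves the lemma and Theorem 2.

## 9 Conclusion

For the networks of Section 3 with $\alpha\in(1,2)$, the worst-case regret exponent is $2-\alpha+1/\alpha$, and trimmed plug-in planning attains it. Above the golden ratio, the excess cost per step vanishes even when the optimal cost per step diverges. At or below it, no algorithm can guarantee this.

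The lower bound concerns expected regret and is driven by rare bursts. Particular networks may admit smaller regret. The upper bound uses observed server states, independent streams and a known horizon, and we leave open whether these conditions can be removed.

## A Proof of the estimation error bounds

Since $\epsilon_n<1$, we have $n>m$. Put $\ell=(e^2Mn/m)^{1/\alpha}$. Then $1\le\ell\le CT$, $\nu_i(\ell,\infty)\le m/(e^2n)$, and

$$\ell^{1-\alpha}\asymp\ell m/n\asymp\ell^{1-\alpha/2}\sqrt{m/n}\asymp\epsilon_n/\log T. \tag{12}$$

Let $\bar w_i=w_i\mathbf 1\{w_i\le\ell\}$. Write $\bar\nu_i$ for its law and $\tilde\nu_i$ for its empirical law. Let $\bar\nu$ and $\tilde\nu$ be the corresponding products, with server factors $\nu_0$ and $\hat\nu_0$ respectively.

A given stream has $m$ or more observations above $\ell$ with probability at most $\binom nm(m/(e^2n))^m\le e^{-m}$. We exclude these events. The trimmed and truncated samples then lie in $[0,\ell]$ and differ in at most $m$ positions per stream. Hence

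$$\mathrm{TV}(\hat\nu_i,\tilde\nu_i)\le m/n,\qquad\mathrm{TV}(\bar\nu_i,\nu_i)\le m/n. \tag{13}$$

The event $\mathcal G_n$ also excludes the failures of the concentration bounds below, each of probability at most $2e^{-m}$.

**Part (a).** For $1\le k\le\ell$ we have $m/n\le Ck^{-\alpha}$. Bernstein's inequality and (13) give

$$\big|\hat\nu_i[k,\infty)-\nu_i[k,\infty)\big|\le C\sqrt{k^{-\alpha}m/n}\le Ck^{-\alpha}.$$

For $k>\ell$, the estimated tail is zero and the true tail is at most $Mk^{-\alpha}$. Thus $\hat\nu$ satisfies (A1) with a larger constant.

Hoeffding's inequality gives $\|\hat\nu_0-\nu_0\|_1\le C\sqrt{m/n}$. Since $\sum_{k\le\ell}k^{-\alpha/2}\le C\ell^{1-\alpha/2}\log T$, summing over $k$ and using (12) gives $\mathsf W\le C\epsilon_n$. The means and probabilities in (A2) and (A3) change by at most $C\mathsf W$. Both conditions therefore hold with $\kappa/2$ when $\epsilon_*$ is small.

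**Part (b).** Let $|\Gamma|\le1+|w|$. By (13), $|(\hat\nu-\tilde\nu)\Gamma|\le C\ell m/n$. By independence of the streams,

$$|(\bar\nu-\nu)\Gamma|\le2\sum_i\mathbb E\big[(1+|w|)\mathbf 1\{w_i>\ell\}\big]\le C\ell^{1-\alpha}.$$

Next, $\tilde\nu\Gamma$ is the average over shifts $(j_1,\dots,j_d)\in\mathbb Z_n^d$ of

$$\frac1n\sum_{t\in\mathbb Z_n}\Gamma(\sigma_t,\bar w_{t+j_1,1},\dots,\bar w_{t+j_d,d}).$$

For each shift, this is a mean of $n$ i.i.d. terms with expectation $\bar\nu\Gamma$. The terms are bounded by $C\ell$ and have variance at most $C\ell^{2-\alpha}\log T$. By Jensen's inequality, the moment generating function bound behind Bernstein's inequality also holds for the average over shifts, as in Hoeffding (1963). Hence

$$|(\tilde\nu-\bar\nu)\Gamma|\le C\Big(\sqrt{\ell^{2-\alpha}(\log T)m/n}+\ell m/n\Big).$$

All three errors are at most $C\epsilon_n$ by (12).

**Part (c).** By (13), replacing $\hat\nu_i-\nu_i$ by $\tilde\nu_i-\bar\nu_i$ changes the supremum by at most $4b^2m/n$. For $j\ge1$, let

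$$I_j=\{k\in\mathbb Z_+:jb^2<k^2\le(j+1)b^2\}.$$

If $I_j=\{k_0,\dots,k_1\}$ and $G\in\mathcal T$, then

$$G\mathbf 1_{I_j}=G(k_0)\mathbf 1_{[k_0,k_1]}+\sum_{k_0<k\le k_1}\big(G(k)-G(k-1)\big)\mathbf 1_{[k,k_1]}.$$

The coefficients are bounded by $b^2$ and $k$ respectively, uniformly in $G$. These bounds sum to at most $b^2+k_1^2-k_0^2\le2b^2$. Each indicator has expected empirical error at most $\sqrt{\bar\nu_i(I_j)/n}$. Therefore

$$\mathbb E\sup_{G\in\mathcal T}|(\tilde\nu_i-\bar\nu_i)G|\le\frac{2b^2}{\sqrt n}\sum_{j\ge1}\sqrt{\bar\nu_i(I_j)}.$$

The intervals with $4^l\le j<4^{l+1}$ cover $(2^lb,2^{l+1}b]$. By Cauchy–Schwarz, they contribute at most $C2^l(2^lb)^{-\alpha/2}$ to the sum, and they contribute nothing if $2^lb\ge\ell$. There are at most $C\log T$ remaining groups. The total is at most $Cb\,\ell^{1-\alpha/2}n^{-1/2}\log T\le Cb\epsilon_n$. This proves Lemma 1. ∎

## B Proof of value regularity

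The map (1) is monotone and nonexpansive in the state. By backward induction, $V_t$ is nondecreasing and $CT$-Lipschitz. Since costs are nonnegative, $V_{t+1}\le V_t$.

Mix $p$ from (A2) with a small constant multiple of the uniform distribution on $\mathcal A$. Under i.i.d. actions from this mixture, every action has probability at least $c$. The increments $\xi=w-s(a,\sigma)$ satisfy $\mathbb E\xi_i\le-\kappa'$, where $\kappa'=\kappa/2$. Consider the chain $z_{j+1}=[z_j+\xi_j]^+$ with $|z_0|\le1$, and let $\tau=\min\{j\ge1:z_j=0\}$.

**Return time.** Let $v=(1+\alpha)/2$ and $W(z)=\sum_iz_i^v$. For $y\ge0$ and real $\xi$,

$$\big((y+\xi)^+\big)^v\le y^v+vy^{v-1}\xi+|\xi|^v.$$

Since $v<\alpha$, the drift of $W$ is at most

$$C-v\kappa'\sum_iz_i^{v-1}\le-1+C\mathbf 1\{z\in\mathcal K\}$$

for a fixed finite set $\mathcal K$. By drainability and (A3), the chain reaches $0$ from any point of $\mathcal K$ within $C$ steps with probability at least $c$. The number of visits to $\mathcal K$ before $\tau$ therefore has a geometric tail and mean at most $C$. Summing the drift up to $\tau$ gives $\mathbb E\tau\le C$.

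**Cost until return.** Define $\Psi_k(y)=\sum_{j=0}^{k-1}(y-j\kappa')^+$. This function is convex and nondecreasing, and $\Psi_k(y^+)=\Psi_k(y)$. Its right derivative changes by at most $\min\{k,1+L/\kappa'\}$ over an interval of length $L$.

Write $\xi_i'=\xi_i-\mathbb E\xi_i$. For $y\ge0$ and $1\le k\le T$, (3) gives

$$\begin{aligned}\mathbb E\Psi_{k-1}\big([y+\xi_i]^+\big)&\le\Psi_{k-1}(y-\kappa')+\mathbb E\big[|\xi_i'|\min\{T,1+|\xi_i'|/\kappa'\}\big]\\&\le\Psi_k(y)-y+Cu.\end{aligned}$$

Apply this to each coordinate with $k=T-j$, and sum up to $\tau\wedge T$. Since $\Psi_T(1)\le C$,

$$\mathbb E\sum_{j<\tau\wedge T}|z_j|\le C+Cu\,\mathbb E\tau\le Cu.$$

**Comparison.** Start the network at $x+z_0$ at time $t<T$. Use the random actions for $\tau$ steps and act optimally afterwards. Since $[x+z+\xi]^+\le x+[z+\xi]^+$, we have $x_{t+j}\le x+z_j$ for $j\le\tau$.

At time $(t+\tau)\wedge T$, either the horizon has ended or the state is at most $x$. In both cases the remaining value is at most $V_{t+1}(x)$. Hence

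$$V_t(x+z_0)\le V_{t+1}(x)+C\,\mathbb E\sum_{j<\tau\wedge T}(1+|x|+|z_j|)\le V_{t+1}(x)+C(|x|+u).$$

Taking $x=z_0=0$ gives the first part of (7). Taking $z_0$ to be a unit vector, and using $V_{t+1}\le V_t$, bounds each increment of $V_t$. Summing increments along a path from $x$ to $y$ through $x\wedge y$, and recalling the $CT$-Lipschitz bound, gives (6).

Finally, two actions lead to states within distance $C$ of each other, both of norm at most $|x|+|w|+C$. Thus (6) gives the bound on $A_t$. This proves Lemma 2. ∎

## C Proof of the centered error bound

We have $r_t=(\hat\nu-\nu)[h_{t+1}(w)]$. By (6),

$$0\le h_{t+1}(w)\le C\big(|w|\min\{T,|w|\}+u|w|\big).$$

Applying (3) to both laws gives $|r_t|\le Cu$.

Fix $t,x,a$. Write $V=V_{t+1}$ and $x'=[x+w-s(a,\sigma)]^+$, and set

$$\Gamma(\sigma,w)=V(x')-V(w)-V(x)+V(0).$$

Then $e_t(x,a)=(\hat\nu-\nu)\Gamma$. We may pair $x'$ with $w$ and $x$ with $0$, or pair $x'$ with $x$ and $w$ with $0$. Applying (6) to the better pairing gives

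$$|\Gamma|\le C\big(1+\min\{|x|,|w|\}\big)(|x|+|w|+u)\le C(|x|+u)(1+|w|).$$

Use Lemma 1 with the deterministic functions $\Gamma/(C(|x|+u))$, for all $t$, $a$ and $|x|\le T$. There are at most $|\mathcal A|T(T+1)^d$ of them. Since $m\ge\log^2T$, the failure probability is at most $CT^{-2}$. Part (b) gives the claim for $|x|\le T$.

For $|x|>T$, replace the factors of $\nu$ by those of $\hat\nu$ one at a time. Since $V$ is $CT$-Lipschitz, (4) bounds both $|r_t|$ and $|(\hat P_a-P_a)V(x)|$ by $CT\mathsf W\le C\epsilon|x|$. This proves Lemma 3. ∎

## D Proof of the value error bound

Fix data in $\mathcal G_n$. Let $\pi^\star$ and $\hat\pi$ be optimal policies for $\nu$ and $\hat\nu$. We run each of them in the estimated model, and write $\hat{\mathbb E}$ for the resulting expectation.

**Drift.** For $a=\pi_t^\star(x)$,

$$V_t(x)=g(x)+f(a)+\hat P_aV_{t+1}(x)-r_t-e_t(x,a).$$

By (7) and Lemma 3,

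$$|x|+\hat P_ah_{t+1}(x)\le h_t(x)+Cu+C\epsilon|x|.$$

For small $\epsilon_*$, there is therefore a constant $C_1\ge1$ such that

$$|x|+2\hat P_ah_{t+1}(x)\le2h_t(x)+C_1u. \tag{14}$$

By Lemma 2 for $\hat\nu$, the same inequality holds for $a=\hat\pi_t(x)$ with $\hat h$ in place of $h$.

**Stopping.** Start from $x$ at time $t\le t'$, and put $\bar h=h_t(x)+\hat h_t(x)$. Let $\tau$ be the first time $j\ge t'$ with $|x_j|\le4C_1u$, capped at $T$. Under either policy, (14) gives

$$4C_1u\,\hat{\mathbb E}(\tau-t')\le\hat{\mathbb E}\sum_{j=t}^{\tau-1}|x_j|\le2\bar h+C_1u\,\hat{\mathbb E}(\tau-t).$$

Rearranging, and then using Lemma 3, we obtain

$$\hat{\mathbb E}(\tau-t')\le\frac{t'-t}3+\frac{\bar h}u,\qquad\hat{\mathbb E}\sum_{j=t}^{\tau-1}|e_j(x_j,a_j)|\le C\epsilon\big(\bar h+u(t'-t)\big). \tag{15}$$

By (8), $D_t(x)$ is at most

$$\hat{\mathbb E}\Big[D_\tau(x_\tau)+\sum_{j=t}^{\tau-1}e_j(x_j,a_j)\Big]$$

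under $\pi^\star$, and at least the same expression under $\hat\pi$. Write $\Delta_j=D_j(0)$. Then

$$|D_\tau(x_\tau)-\Delta_\tau|=|\hat h_\tau(x_\tau)-h_\tau(x_\tau)|\le Cu^2.$$

This follows from (6) when $\tau<T$, and the difference is zero when $\tau=T$.

**Iteration.** Call $(\omega_0,\omega_1)$ a modulus if $|\Delta_j-\Delta_{j'}|\le\omega_0+\omega_1|j-j'|$ for all $j,j'$. For any nonnegative modulus, the preceding bounds give

$$|D_t(x)-\Delta_{t'}|\le Cu^2+C\epsilon\big(\bar h+u(t'-t)\big)+\omega_0+\omega_1\Big(\frac{t'-t}3+\frac{\bar h}u\Big). \tag{16}$$

At $x=0$ we have $\bar h=0$. Hence $(\omega_0+Cu^2,\ \omega_1/3+C\epsilon u)$ is again a modulus.

By (7) and $|r_t|\le Cu$, the pair $(0,Cu)$ is a modulus. After $\lceil\log_3T\rceil$ iterations we obtain one with

$$\omega_0\le Cu^2\log T\le Cb^2,\qquad\omega_1\le Cu/T+C\epsilon u\le C\epsilon u,$$

where we used $\epsilon\ge1/T$.

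Now (16) with $t'=t$ gives $|D_t(x)-\Delta_t|\le C(b^2+\epsilon\bar h)$. Also $\bar h\le2h_t(x)+|D_t(x)-\Delta_t|$. For small $\epsilon_*$ the last term can be absorbed, so

$$|D_t(x)-\Delta_t|\le C\big(b^2+\epsilon h_t(x)\big).$$

Adding the bound on $|\Delta_t-\Delta_{t'}|$ proves Lemma 4. ∎

## E Proof of the adaptive error bound

Work on $\mathcal G_n$, and replace the factors of $\nu$ by those of $\hat\nu$ one at a time. Every intermediate product law has $\mathbb E|w|\le C$. The function $D_{t+1}$ satisfies (6), because both $V_{t+1}$ and $\hat V_{t+1}$ do.

Changing $\sigma$ changes the target by at most $C(|x|+|w|+u)$. Replacing $\nu_0$ therefore contributes at most $C\epsilon(|x|+u)$.

For stream $i$, fix all other inputs. Let $G(k)$ be the value of $D_{t+1}([x+w-s(a,\sigma)]^+)$ at $w_i=k$, and put $z=|x|+\sum_{j\ne i}w_j+b$. By (6),

$$|G(k)-G(k-1)|\le C(z+k).$$

Let $G_1(k)=G(\min\{k,z\})$. Its increments are at most $Cz$, so (4) gives $|(\hat\nu_i-\nu_i)G_1|\le C\epsilon z$.

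The difference $G-G_1$ vanishes on $[0,z]$, and its increment at $k$ is at most $Ck$. For $k>z$, the states defining $G(k)$ and $G(z)$ have norm at most $Ck$, and $u\le k$. Lemma 4 and (6) therefore give

$$|G(k)-G_1(k)|\le C_2b^2+C\epsilon\,k\min\{T,k\}.$$

Let $G_2$ be $G-G_1$ clipped to $[-C_2b^2,C_2b^2]$, and let $G_3=G-G_1-G_2$. Clipping does not increase increments. Thus $G_2/C\in\mathcal T$, and $|(\hat\nu_i-\nu_i)G_2|\le CZ_n$. Also $|G_3(k)|\le C\epsilon k\min\{T,k\}$, so (3) for both laws gives $|(\hat\nu_i-\nu_i)G_3|\le C\epsilon u$.

Average over the other inputs, using $\mathbb Ez\le C(|x|+b)$, and sum over $i$. This proves Lemma 5. ∎

## F Proof of the upper bound

Consider an update time $n$ with $\epsilon_n\le\epsilon_*$, and let $n'=\min\{2n,T\}$. For $n\le t<n'$, the algorithm has $\hat A_t(x_t,a_t)=0$. On $\mathcal G_n$, identity (8) and Lemmas 3 and 5 give

$$A_t(x_t,a_t)\le D_t(x_t)-P_{a_t}D_{t+1}(x_t)+C\epsilon_n(|x_t|+b)+CZ_n.$$

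The functions $D_t$ and the event $\mathcal G_n$ are determined at time $n$. After multiplying by $\mathbf 1_{\mathcal G_n}$ and taking expectations, the first two terms telescope. By Lemma 4, their sum satisfies

$$\mathbb E\big[\mathbf 1_{\mathcal G_n}\big(D_n(x_n)-D_{n'}(x_{n'})\big)\big]\le Cb^2+C\epsilon_n\big(un+\mathbb Eh_n(x_n)+\mathbb Eh_{n'}(x_{n'})\big).$$

By (9), the two expected relative values and $\mathbb E\sum_{t<n'}|x_t|$ are each at most $Cun+R_T$. By Lemma 1(c), the terms $Z_n$ contribute at most $C(nb\epsilon_n+b^2m)$. By (7), the event $\mathcal G_n^c$ contributes at most $CT^2\,\mathbb P(\mathcal G_n^c)\le C$. Together these bounds prove (10).

The numbers $\epsilon_n$ decrease geometrically along powers of two. Let $n_0$ be the smallest power of two such that $\epsilon_{n_0}\le\epsilon_*$ and $C\sum_{l\ge0}\epsilon_{2^ln_0}\le1/2$, with $C$ as in (10). Then $n_0$ is bounded by a polynomial in $\log T$.

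Every policy has $\mathbb E|x_t|\le Ct$, so (7) gives $R_{n_0\wedge T}\le Cn_0(n_0+u)$. Summing (10) over the update times $n\ge n_0$ gives

$$R_T\le\tfrac12R_T+C\big[n_0(n_0+u)+bT\epsilon_T+b^2m\log T\big].$$

The quantity $R_T$ is finite by (7), so we may absorb $R_T/2$.

Since $m^{1-1/\alpha}\le C\log T$, we have $bT\epsilon_T\le CT^\rho\log^4T$. The other two terms are at most $T^{4-2\alpha}$ times a polynomial in $\log T$. They are $O(T^\rho)$, because

$$\rho-(4-2\alpha)=(\alpha-1)^2/\alpha>0.$$

This proves the regret bound. The backlog bound follows from (9) and $T^\rho\log^4T\le CuT$. This proves Theorem 1. ∎

## G Proof of the lower bound

Write $\mathbb P^\theta$ and $\mathbb E^\theta$ when stream 2 has law $\mu^\theta$. Let $\xi_t$ be its centered arrivals, $S_t=\sum_{j<t}\xi_j$, $N=\lfloor T/4\rfloor$ and $\lambda=10^{-3}$. Since $\beta\to0$, both laws in (11) are admissible for large $T$.

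**Choice of constants.** For large $T$, we have $j_1\le J<j_0$, and $\mu$ agrees with $\mu^\circ$ above $J$. Using $T\le J^\alpha$,

$$T\,\mathbb E^\theta[\xi^2;\xi\le J]\le C_\mu T+\frac{\gamma J^2}{2-\alpha}+512J(\eta J+1),$$

$$T\,\mathbb E^1[\xi;\xi>J]\le\frac{\gamma J}{\alpha-1},\qquad T\,\mathbb P^0(\xi>J)\le\gamma+256\eta.$$

Here $C_\mu$ depends on $\mu$, and $T=o(J^2)$ because $\alpha<2$. Fix $\gamma$ and $\eta$ so small that $\mu^\circ$ is admissible and, for $T\ge T_0(\mu)$,

$$T\,\mathbb E^\theta[\xi^2;\xi\le J]\le(\lambda J/4)^2,\qquad T\,\mathbb E^1[\xi;\xi>J]\le\lambda J/4,\qquad T\,\mathbb P^0(\xi>J)\le\lambda. \tag{17}$$

Split each $\xi_t$ at $J$ and center both parts. Doob's $L^2$ inequality for the lower part and the triangle inequality for the upper part give

$$\mathbb E^1\max_{t\le T}|S_t|\le\lambda J. \tag{18}$$

The laws $\mu^1$ and $\mu^0$ differ only at $j_1$, $j_0$ and $0$. Hence

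$$\chi^2(\mu^1\|\mu^0)\le\beta/j_1+\beta/j_0+4(\beta/j_1)^2\le C/T.$$

By Cauchy–Schwarz, every event $E$ determined by $\xi_0,\dots,\xi_{T-1}$ satisfies

$$\mathbb P^0(E)\ge(1+C/T)^{-T}\,\mathbb P^1(E)^2\ge c\,\mathbb P^1(E)^2. \tag{19}$$

**Reduction to one queue.** The condition $q_t\ge2(T-t)$ is preserved by the dynamics, and it rules out reflection in queue 1. At such states, backward induction gives

$$V_t(q,y)=(T-t)q-\tbinom{T-t}2+\phi_t(y),$$

where $\phi_T=0$ and

$$\phi_t(y)=\min_{a\in\{0,1\}}\Big\{2y+(T-1-t)a+\mathbb E^\theta\phi_{t+1}\big([y+\xi-a]^+\big)\Big\}. \tag{20}$$

The action gaps of the network then equal the gaps $A_t^\theta(y,a)$ of (20).

With probability at least $cT^{1-\alpha}$, stream 1 has a burst of size at least $2T$ before time $N$. On this event, $q_t\ge2(T-t)$ for all $t\ge N$. Condition on all of stream 1 and on the policy's random seed. These are independent of stream 2 and have the same law under both hypotheses. By (2), it suffices to prove that every deterministic nonanticipating control of queue 2 satisfies

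$$L^0+L^1\ge cTJ,\qquad L^\theta:=\mathbb E^\theta\sum_{t=N}^{T-1}A_t^\theta(y_t,a_t). \tag{21}$$

**Helping is costly under $\mu^0$.** We claim that

$$A_t^0(y,1)\ge T/8\qquad\text{for }t<3N\text{ and }y\le4J. \tag{22}$$

Run two copies of queue 2 on the same arrivals. The first takes $a=1$ and then acts optimally. The second takes $a=0$ and then copies the first copy's actions. The second saves $T-1-t\ge T/4$ at once. It holds at most one extra job, and the copies coincide once it empties. This happens within $\zeta$ steps, where

$$\zeta=\min\{k\ge1:S_{t+k}-S_t\le-4J\}.$$

Its expected extra holding cost is thus at most $2\mathbb E^0\min\{\zeta,T\}$.

The truncated increment $\xi\mathbf 1\{\xi\le J\}$ has mean at most $-\beta$ under $\mu^0$. A sum of $k=\lceil T/32\rceil$ such increments has mean at most $-8J$. By (17) and Chebyshev's inequality,

$$\mathbb P^0(\zeta>k)\le\lambda+\frac{(\lambda J/4)^2}{(4J)^2}\le2\lambda.$$

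The extra cost is therefore at most $2k+4\lambda T\le T/8$. This proves (22).

**A burst at queue 2.** For $N<t\le2N$, consider the event that $\max_{j<t}|S_j|\le J/2$ and $J<\xi_{t-1}\le2J$. These events are disjoint. Let $\mathcal C$ be their union, and let $\tau$ be the index of the one that occurs. By (18),

$$\mathbb P^1(\mathcal C)\ge N(1-2\lambda)\,\mu^\circ\big((J,2J]\big)\ge c.$$

Under any control, $y_t\le S_t-\min_{j\le t}S_j$. Hence $J\le y_\tau\le3J$ on $\mathcal C$. The arrivals from the stopping time $\tau$ onward are independent of the past.

Put $S_k'=S_{\tau+k}-S_\tau$ and $Y_k=\sum_{j<k}a_{\tau+j}$. Unrolling the reflection gives

$$y_\tau-Y_k+S_k'\le y_{\tau+k}\le(y_\tau-Y_k)^++2\max_{j\le k}|S_j'|. \tag{23}$$

**Waiting is costly under $\mu^1$.** Condition on the history at time $\tau$, and let $n=T-\tau$. The remaining cost in problem (20) is $\sum_{k<n}(2y_{\tau+k}+Y_k)$. By the left side of (23), its expectation is at least

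$$ny_\tau+\mathbb E^1\sum_{k<n}y_{\tau+k}.$$

Now consider the control that takes $a=1$ for exactly the first $y_\tau$ steps. By the right side of (23) and by (18),

$$\phi_\tau(y_\tau)\le ny_\tau+y_\tau(y_\tau+1)+4\lambda TJ\le ny_\tau+5\lambda TJ,$$

since $J=o(T)$. The expected sum of gaps from time $\tau$ equals the expected remaining cost minus $\phi_\tau(y_\tau)$. All gaps are nonnegative, so

$$L^1\ge\mathbb P^1(\mathcal C)\Big(\mathbb E^1\Big[\sum_{k<N}y_{\tau+k}\,\Big|\,\mathcal C\Big]-5\lambda TJ\Big). \tag{24}$$

**Two cases.** Let $\mathcal H=\{\max_{k\le N}|S_k'|\le J/4\}$ and $\mathcal F=\{Y_N\le J/2\}$. By (18), $\mathbb P^1(\mathcal H\mid\mathcal C)\ge1-4\lambda$.

Suppose first that $\mathbb P^1(\mathcal H\cap\mathcal F\mid\mathcal C)\ge1/2$. On this event, (23) gives $y_{\tau+k}\ge J/4$ for all $k\le N$. Then (24) gives

$$L^1\ge c\,(NJ/8-5\lambda TJ)\ge cTJ.$$

Otherwise, the event $E=\mathcal C\cap\mathcal H\cap\mathcal F^c$ has $\mathbb P^1(E)\ge c$, so $\mathbb P^0(E)\ge c$ by (19). On $E$, the control takes $a=1$ more than $J/2$ times during $[\tau,\tau+N)$. All these times lie in $[N,3N)$, and (23) gives $y_t\le4J$ at each of them. By (22), $L^0\ge cTJ$.

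This proves (21), and hence Lemma 6. ∎

**Proof of Theorem 2.** Every admissible law gives arrivals with mean $1$, mass at least $1/4$ at zero, and tail at least $(\gamma/\alpha)k^{-\alpha}$. Condition (A2) holds with $p$ uniform. Each atom added in (11) at $j\in\{j_0,j_1\}$ has mass at most $2\beta/j\le Cj^{-\alpha}$. Thus (A1) holds with $M$ depending only on $\alpha$. Part (a) is now Lemma 6 with $\mu=\mu^\circ$.

For part (b), use the norm $\|\mu\|_*=\sum_j(1+|j|)|\mu(j)|$. At a fixed horizon, the total cost, averaged over stream 1, is at most $C_T\prod_t(1+|\xi_t|)$ under every policy. Expected costs are therefore continuous in $\|\cdot\|_*$, uniformly over policies. It follows that the regret of each policy is continuous in this norm. Moreover $\|B_j\|_*\le6$, so $\|\mu^\theta-\mu\|_*\le12\beta\to0$ as $T\to\infty$.

Start with $\mu^{(0)}=\mu^\circ$. Given $\mu^{(k-1)}$, apply Lemma 6 at a horizon $T_k$. Let $\mu^{(k)}$ be a law in (11) on which the policy for $T_k$ has regret at least $cT_k^\rho$. Choose the horizons to increase so quickly that:

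1. the positions of the added positive atoms grow by a factor of at least two each time; and
2. the changes are summable in $\|\cdot\|_*$, and those after stage $k$ alter the regret at horizon $T_k$ by at most $cT_k^\rho/2$.

The limit law keeps the mean, the mass at zero arrivals and the lower tail bound. By the first condition, the added atoms contribute at most $Cj^{-\alpha}$ to the tail at $j$. The limit thus defines an element of $\mathcal N^\circ$, with $M$ depending only on $\alpha$. By the second condition, its regret is at least $cT_k^\rho/2$ for every $k$. ∎

## H Proof of the bound for action-dependent tails

Let $\nu^\circ$ be the law of $1+\xi$ for $\xi\sim\mu^\circ$. One action is good and has arrival law $\nu^\circ$. The other is bad and has law $\nu^\circ+T^{-\alpha}(\delta_{4T}-\delta_0)$. The two instances differ in which action is good. For large $T$, both laws have mean at most $3/2$ and satisfy (A1) with a common $M$.

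By stochastic dominance, always taking the good action is optimal. The bad action has gap

$$T^{-\alpha}\big(V_{t+1}(x+4T-2)-V_{t+1}([x-2]^+)\big).$$

Run two copies of the queue from these two states on the same arrivals. Their difference starts at $4T-2$ or more and falls by at most $2$ per step. It therefore stays at least $2T$ at every remaining step. The gap is thus at least $2T^{1-\alpha}(T-1-t)$.

In either instance, the trajectory is within total variation distance $T^{1-\alpha}$ of the trajectory obtained when both actions are good. At each time, the probabilities of taking the bad action in the two instances therefore sum to at least $1-2T^{1-\alpha}$. The two regrets sum to at least

$$(1-2T^{1-\alpha})\,T^{2-\alpha}(T-1),$$

which proves Proposition 1. ∎
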